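# Sharp Design Thresholds for Random Matrix Time Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolution by a random Hamiltonian is a common substitute for a Haar random unitary. In this paper we determine, up to constant factors, the largest $k$ for which $e^{-iHt}$ is an approximate unitary $k$-design, where $H$ is drawn from the $L\times L$ Gaussian Unitary Ensemble (GUE). Our results hold for large $L$, uniformly in $t\ge1$. They cover two measures of error: the relative error of the frame potential, and the diamond norm, which describes $k$ parallel uses of the unitary. At the dip time $t\asymp\sqrt L$ the two thresholds are $L$ and $L^{3/2}$. The dip is not the best time, however. The largest thresholds are $L^{6/5}$ and $L^{14/9}$, attained at zeros of $J_1(2t)$ with $t\asymp L^{2/5}$ and $t\asymp L^{4/9}$, respectively. Our upper bounds in diamond norm follow from estimates valid for every conjugation-invariant ensemble.

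## 1 Introduction

Unitary designs measure how much of the Haar measure a given dynamics can imitate. A basic example with a time-independent Hamiltonian is

$$\mathcal E_t=\{e^{-iHt}:H\in{\rm GUE}\},\qquad P(H)\propto e^{-\frac L2{\rm Tr}H^2}.$$

Cotler, Hunter-Jones, Liu and Yoshida [1] studied its frame potential $\mathcal F^{(k)}_t=\mathbb E|{\rm Tr}\,U^\dagger V|^{2k}$, where $U,V\in\mathcal E_t$ are independent. They expressed it through spectral form factors such as

$$\mathcal R(t)=\mathbb E|Z(t)|^2,\qquad Z(t)={\rm Tr}\,e^{-iHt}.$$

Using approximate form factors and extrapolating from small $k$, they concluded that $\mathcal F^{(k)}_t\approx\mathcal F^{(k)}_{\rm Haar}$ for $k\ll L$ at the dip time $t\approx\sqrt L$, and that this fails at late times.

Later work has often used operational distances, such as the diamond distance $\Delta_k$ between the channel $\rho\mapsto\mathbb E\,U^{\otimes k}\rho\,U^{\dagger\otimes k}$ and its Haar counterpart. Chen, Docter, Xu, Bouland and Hayden [2] showed that conjugation-invariant ensembles with small trace moments are designs of order $L^{\Omega(1)}$. They applied this to a product of two GUE evolutions. Gu et al. [3] showed that a single evolution looks Haar random after a time superpolynomial in $\log L$. Cui et al. [4] obtained diamond-norm designs from randomly rotated spectra with small trace, and Kohler et al. [5] obtained state designs at zeros of $J_1(2t)$. Several of these works allow adaptive queries, which we do not consider. To our knowledge, no earlier result for $\mathcal E_t$ reaches $k\ge L$ or locates the order at which the design property fails.

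We locate this order at every time $t\ge1$. Define

$$k_F(t)=\frac{L^2}{\mathcal R(t)^2+\mathcal R(2t)},\qquad k_\diamond(t)=\min\Big\{\frac{L^2}{\mathcal R(t)},\ L+\frac{L^2}{\mathcal R(2t)^{2/3}}\Big\}.$$

Throughout, $c$ and $C$ are positive absolute constants which may change from line to line, $\asymp$ means equality up to such constants, and $L$ exceeds an absolute constant.

**Theorem 1.** *For $t\ge1$ and $k\ge2$,*

$$\mathcal F^{(k)}_t/\mathcal F^{(k)}_{\rm Haar}-1\ \ge\ c\min\{1,(k/k_F)^2\}.$$

*If $k\le ck_F$, the left side is at most $Ck/k_F$. In particular, the ratio of frame potentials tends to one if and only if $k/k_F\to0$.*

**Theorem 2.** *For $t\ge1$ and $k\ge1$, the ensemble $\mathcal E_t$ satisfies $\Delta_k\le C\sqrt{k/k_\diamond}$. If $k\ge Ck_\diamond$, then $\Delta_k\ge c$.*

At the dip, Theorem 1 proves the prediction of [1] and shows that it is sharp. It also shows that suitable earlier times do polynomially better, since $\max_tk_F\asymp L^{6/5}$. Theorem 2 gives order $L^{3/2}$ at the dip and $\max_tk_\diamond\asymp L^{14/9}$. It also gives designs of every order $k=o(L)$ at the first zero $t\approx1.916$ of $J_1(2t)$, and at all times $t\ge L$.

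The upper bound in Theorem 2 comes from a general statement. As in [1], an ensemble is *Haar-invariant* if its law is unchanged by unitary conjugation. Write

$$\theta=\sqrt k/L,\qquad p_m={\rm Tr}\,U^m,\qquad B(U)=\sum_{m\ge1}|p_m|/m^2 .$$

**Theorem 3.** *Every Haar-invariant ensemble on $U(L)$ satisfies, for all $k\ge1$,*

$$\text{(a)}\quad\Delta_k\le32\,\frac{k\,\mathbb E|p_1|^2+k^2}{L^2},\qquad\qquad\text{(b)}\quad\Delta_k\le C\theta\,(1+\mathbb E|p_1|)+C\theta^{3/2}\,\mathbb EB .$$

Our starting point is the character method of Diaconis and Shahshahani [6]. Related character estimates for $U(L)$ appear in [7]. A direct $L^2$ estimate is too weak for (b). We first remove a few eigenvalues so that the remaining ones have bounded $p_1$ and $p_2$, and then account for the removed eigenvalues in small blocks.

Section 2 collects the spectral estimates and evaluates the thresholds. Section 3 treats frame potentials. We prove Theorem 3 in Section 4 and Theorem 2 in Section 5, and discuss open questions in Section 6. The longer random matrix and representation theory calculations are in the appendices.

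## 2 Form factors and time scales

### 2.1 Spectral estimates

The slope, ramp and plateau of $\mathcal R$ are well known [1, 8]. We need them uniformly in $t$, together with a tail bound. The following lemma is proved in Appendix A.

**Lemma 4.** *For $t\ge1$,*

$$\mathcal R(t)\asymp L^2J_1(2t)^2/t^2+\min(t,L),\tag{1}$$

$$\mathbb E\exp\big(|Z(t)|^2/(C\mathcal R(t))\big)\le2,\tag{2}$$

$$S(t):=\mathcal R(t)+\mathcal R(2t)\asymp L^2/t^3+\min(t,L).\tag{3}$$

It follows, using the Paley–Zygmund inequality for the last bound, that

$$\mathcal R(mt)\le CmS(t),\qquad\mathbb E|Z|^4\le C\mathcal R^2,\qquad\Pr(|Z|^2\ge\mathcal R/2)\ge c.\tag{4}$$

### 2.2 Time scales

Lemma 4 gives

$$k_F\asymp\min\{L^2/\mathcal R(t)^2,\ t^3\},\qquad k_\diamond\asymp\min\{L^2/\mathcal R(t),\ L+L^{2/3}t^2\}.$$

To see this, fix a small $c$. If $\mathcal R(t)\ge cS(t)$, the term involving $\mathcal R(t)$ determines both sides of each relation. Otherwise $\mathcal R(2t)\asymp L^2/t^3$.

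Since $\mathcal R(t)\ge c\min(t,L)$, we have $k_F\le CL^{6/5}$ and $k_\diamond\le CL^{14/9}$ for all $t\ge1$. The table gives the orders at the main time scales.

| time | $k_F$ | $k_\diamond$ |
|---|---|---|
| fixed zero of $J_1(2t)$ | $1$ | $L$ |
| zero of $J_1(2t)$ with $t\asymp L^{2/5}$ | $L^{6/5}$ | $L^{22/15}$ |
| zero of $J_1(2t)$ with $t\asymp L^{4/9}$ | $L^{10/9}$ | $L^{14/9}$ |
| dip, $t\asymp\sqrt L$ | $L$ | $L^{3/2}$ |
| ramp, $\sqrt L\le t\le L$ | $L^2/t^2$ | $L^2/t$ |
| plateau, $t\ge L$ | $1$ | $L$ |

## 3 Frame potentials and characters

### 3.1 Overview of representation theory

We use standard facts about symmetric functions from [9]. The irreducible representations $V_\nu$ of $U(N)$ have highest weights

$$\nu=[\alpha,\beta]=(\alpha_1,\alpha_2,\dots,0,\dots,0,\dots,-\beta_2,-\beta_1),$$

where the partitions $\alpha,\beta$ have at most $N$ rows in total. We write $\chi_\nu$ for the character, $d_\nu$ for the dimension, and $|\nu|=|\alpha|+|\beta|$. We identify $\alpha$ with $[\alpha,\emptyset]$. The box $x=(i,j)$ has content $c(x)=j-i$, and

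$$d_\alpha(N)=\frac{f^\alpha}{|\alpha|!}\prod_{x\in\alpha}(N+c(x)),\tag{5}$$

where $f^\alpha$ is the dimension of the symmetric group representation $S^\alpha$. In Appendix B.1 we show that

$$d_\nu\ge(N/e^3)^{|\nu|}\frac{f^\alpha f^\beta}{|\alpha|!\,|\beta|!}.\tag{6}$$

We need two results from Koike [10]. The first expresses characters through skew Schur functions, with a prime denoting transposition:

$$\chi_{[\alpha,\beta]}=\sum_\gamma(-1)^{|\gamma|}s_{\alpha/\gamma}\,\overline{s_{\beta/\gamma'}}.\tag{7}$$

The second says that, for $V=\mathbb C^N$, the traceless tensors in $V^{\otimes a}\otimes\bar V^{\otimes b}$ form $\bigoplus V_{[\alpha,\beta]}\otimes S^\alpha\otimes S^\beta$, summed over admissible $\alpha\vdash a$ and $\beta\vdash b$.

Every tensor is a sum of traceless tensors with copies of the invariant vector of $V\otimes\bar V$ inserted. With $j$ insertions, the multiplicity space of $[\alpha,\beta]$ is therefore a quotient of the representation induced from $S^\alpha\otimes S^\beta\otimes1$, where $S_j$ permutes the inserted pairs. Taking multiplicities and dimensions gives

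$${\rm mult}([\alpha,\beta],\,V_\lambda\otimes\bar V_\mu)\le\sum_\zeta c^\lambda_{\zeta\alpha}c^\mu_{\zeta\beta},\tag{8}$$

$$m_\nu:={\rm mult}(\nu,\,V^{\otimes k}\otimes\bar V^{\otimes k})\le\binom k\ell^2(k-\ell)!\,f^\alpha f^\beta.\tag{9}$$

Here $c^\lambda_{\zeta\alpha}$ is a Littlewood–Richardson coefficient, and $m_\nu=0$ unless $|\alpha|=|\beta|=\ell\le k$.

### 3.2 Frame potentials below the threshold

Expand $|{\rm Tr}\,U^\dagger V|^{2k}$ in characters. Haar-invariance and Schur's lemma give

$$\mathcal F^{(k)}_t-\mathcal F^{(k)}_{\rm Haar}=\sum_{\nu\ne0}\frac{m_\nu}{d_\nu}\,|\mathbb E\chi_\nu(U)|^2.\tag{10}$$

The Haar value counts the permutations of $k$ letters with no increasing subsequence of length $L+1$ [11]. By a union bound it is at least $k!/2$ when $k\le L^2/20$. In this range, (6) and (9) give

$$m_\nu/d_\nu\le2\mathcal F^{(k)}_{\rm Haar}\,(e^6k/L^2)^\ell.\tag{11}$$

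By the dual Cauchy identity, the right side of (7) equals $\exp(-\sum_mm\,\partial_{p_m}\partial_{\bar p_m})\,s_\alpha\bar s_\beta$. The change of basis from Schur functions to normalized power sums is orthogonal. It turns these expressions into products of normalized complex Hermite polynomials in the variables $p_m/\sqrt m$. Adding the inadmissible pairs $(\alpha,\beta)$ and applying Mehler's formula, we obtain for $0<x<1$

$$\sum_\nu x^{|\nu|}|\chi_\nu|^2\le\prod_{m\ge1}\frac1{1-x^{2m}}\exp\Big(\frac{2x^m}{1+x^m}\frac{|p_m|^2}m\Big).$$

For $x\le1/2$, convexity bounds the right side by

$$C\sum_m2^{-m}\exp\big(2(2x)^m|p_m|^2/m\big).$$

Put $\Lambda^2=\mathcal R(t)^2+\mathcal R(2t)$ and $x=c/\Lambda$. We have $\mathcal R(t)\le\Lambda$, and $\mathcal R(mt)\le Cm\Lambda^2$ by (4). For small $c$, each exponential therefore has expectation at most $2$, by (2). Hence

$$\sum_{|\nu|=2\ell}|\mathbb E\chi_\nu|^2\le C(\Lambda/c)^{2\ell}.$$

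By (10) and (11), the relative error is at most $C\sum_{\ell\ge1}(Ck/k_F)^\ell$. This proves the upper bound in Theorem 1.

### 3.3 Frame potentials above the threshold

We keep only the terms $\ell=1,2$ in (10). Let $y_k=\mathcal F^{(k+1)}_{\rm Haar}/\mathcal F^{(k)}_{\rm Haar}$. This sequence is nondecreasing, by log-convexity of moments. It equals $k+1$ for $k<L$, and is at least $(k+1)/2$ for $k+1\le L^2/20$. Put $k_0=\min(k,L^2)$ and fix a large constant $A$. Recall that $\Lambda\ge cL^{2/5}$.

Suppose first that $\mathcal R(2t)\le A\mathcal R(t)^2$. The adjoint character $|p_1|^2-1$ has mean $\mathcal R(t)-1\ge c\Lambda$, and its multiplicity is $(y_k-1)\mathcal F^{(k)}_{\rm Haar}$. It contributes at least $ck_0/k_F$ to the relative error.

Suppose instead that $\mathcal R(2t)>A\mathcal R(t)^2$. The four characters with $\ell=2$ are

$$\chi_{[\alpha,\beta]}=\tfrac14(p_1^2\pm p_2)\overline{(p_1^2\pm p_2)}-|p_1|^2+1_{\alpha\ne\beta}.$$

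For $A$ large, (4) shows that each has $|\mathbb E\chi|\ge\mathcal R(2t)/8$. Their sum is $|p_1|^4-4|p_1|^2+2$. Their multiplicities thus add up to

$$(y_ky_{k+1}-4y_k+2)\,\mathcal F^{(k)}_{\rm Haar}\ge ck_0^2\,\mathcal F^{(k)}_{\rm Haar}\qquad(k\ge2).$$

Since their dimensions are at most $L^4$, they contribute at least $c(k_0/k_F)^2$. As $k_F\le L^2$, this completes the proof of Theorem 1. ∎

## 4 Haar-invariance and the diamond norm

### 4.1 Invariant inputs

We recall a standard reduction. Consider the difference of the twirls of a representation $\pi$ over two Haar-invariant ensembles. Its diamond norm is attained on a pure input with a reference system.

The trace norm of the output depends only on the marginal $\sigma$ of that input. It is unchanged when $\sigma$ is conjugated by the group. It is also concave in $\sigma$, because measuring the reference cannot increase a trace norm. We may therefore take $\sigma$ invariant.

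Let $w_\lambda$ be the weight of $\sigma$ on the isotypic component $\lambda$, and discard components of weight zero. Comparing Gram matrices shows that, up to a fixed isometry, the output for a group element $g$ is

$$\Psi_g=\bigoplus_\lambda\sqrt{w_\lambda/d_\lambda}\;\pi_\lambda(g)\ \in\ \bigoplus_\lambda{\rm End}(V_\lambda).\tag{12}$$

### 4.2 Orders below the dimension

We prove Theorem 3(a). We may assume $k\le L/4$, since $\Delta_k\le2$. In (12), $\lambda$ now ranges over partitions of $k$.

Under conjugation, $[\lambda,\lambda]$ occurs exactly once in the whole space, namely in ${\rm End}(V_\lambda)$. By (8), every other constituent $[\alpha,\beta]$ of ${\rm End}(V_\lambda)$ has $\alpha,\beta\subsetneq\lambda$. Let $\epsilon_\lambda$ be the expected weight of $\pi_\lambda(U)/\sqrt{d_\lambda}$ on these other constituents. By Schur's lemma the averaged output is scalar on $[\lambda,\lambda]$, so

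$$\Delta_k\le2\max_\lambda(\epsilon_\lambda+\epsilon^{\rm Haar}_\lambda).$$

Let $T_a$ be an orthonormal basis of Hermitian matrices. The Casimir operator $\sum_aT_a^2$ acts on $[\alpha,\beta]$ by $C_\alpha+C_\beta$, where $C_\alpha=\sum_{x\in\alpha}(L+2c(x))$. On the other constituents it is therefore at most $2C_\lambda-L$.

For traceless $T$ we have $\mathbb E\,UTU^\dagger=rT$, where

$$r=\frac{\mathbb E|p_1|^2-1}{L^2-1}\le\frac{\mathbb E|p_1|^2}{L^2}.$$

The expected Casimir is thus

$$\frac1{d_\lambda}\sum_a\mathbb E\big\|[d\pi_\lambda(T_a),\pi_\lambda(U)]\big\|_2^2=2C_\lambda-\frac{2k^2}L-2r\Big(C_\lambda-\frac{k^2}L\Big).$$

Since $k^2/L\le C_\lambda\le2kL$, Markov's inequality gives $\epsilon_\lambda\le(2k^2+4k\,\mathbb E|p_1|^2)/L^2$. For the Haar measure $r=0$, so $\epsilon_\lambda^{\rm Haar}\le 2k^2/L^2$. This proves (a). ∎

### 4.3 Character expansion

In this subsection $k\ge L^{2/3}$, $\theta$ is below a small absolute constant, and $L/2\le N\le L$.

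We work on $SU(N)$. A representation has *degree at most $k$* if its constituents are $V_\lambda$ with $\lambda_N=0$ and $|\lambda|\le k$. Let $n^\nu_{\lambda\mu}$ be the multiplicity of $\nu$ in $V_\lambda\otimes\bar V_\mu$, and let $M_\nu$ be the operator norm of the matrix $(n^\nu_{\lambda\mu})_{\lambda,\mu}$.

We normalize $\nu=[\alpha,\beta]$ by $\nu_{\lceil N/2\rceil}=0$, so that $\alpha$ and $\beta$ have at most $N/2$ rows each. Since the median minimizes the $\ell^1$ norm, only $|\nu|\le2k$ can occur.

For a Haar-invariant law $\eta$, the averaged output of (12) is $\sum_\nu\hat\eta(\nu)X_\nu$, where

$$\hat\eta(\nu)=\int\chi_\nu\,d\eta,\qquad X_\nu=\int\overline{\chi_\nu(g)}\,|\Psi_g\rangle\langle\Psi_g|\,dg.$$

The Haar output is $X_0=\tau=\bigoplus w_\lambda I/d_\lambda^2$. By Schur orthogonality, the $(\lambda,\mu)$ blocks of different $X_\nu$ are orthogonal, and

$$\|X_\nu^{\lambda\mu}\|_2^2=\frac{w_\lambda w_\mu}{d_\lambda d_\mu}\frac{n^\nu_{\lambda\mu}}{d_\nu}.$$

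Hölder's inequality gives $\|X\|_1\le\|\tau^{-u}X\tau^{u-1/2}\|_2$ for $u=0,\frac14,\frac12$. If $X'$ consists of some of the blocks of $X_\nu$, summing over those blocks yields

$$\|X'\|_1^2\le\frac1{d_\nu}\min\Big\{\sum n^\nu_{\lambda\mu}\frac{w_\lambda d_\mu}{d_\lambda},\ \sum n^\nu_{\lambda\mu}\sqrt{w_\lambda w_\mu},\ \sum n^\nu_{\lambda\mu}\frac{w_\mu d_\lambda}{d_\mu}\Big\}.\tag{13}$$

The choice $u=\frac14$ also gives, for any set $I$ of weights,

$$\Big\|\sum_{\nu\in I}\hat\eta(\nu)X_\nu\Big\|_1^2\le\sum_{\nu\in I}\frac{M_\nu}{d_\nu}|\hat\eta(\nu)|^2.\tag{14}$$

The smallest representations need the flexibility of (13).

**Lemma 5.** *Let $\nu=[\alpha,\emptyset]$ or $[\emptyset,\alpha]$. Then $\|X_\nu\|_1\le C\theta$ if $|\alpha|=1$, and $\|X_\nu\|_1\le C\theta^{3/2}$ if $|\alpha|=2$.*

*Proof.* The two choices of $\nu$ give adjoint operators, so take the first. By Pieri's rule, each nonzero block has multiplicity one. It arises by adding $|\alpha|$ boxes to $\mu$ to get $\tilde\lambda$, and deleting full columns to get $\lambda$. At most three $\tilde\lambda$ give the same $\lambda$.

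Call a box *low* if its content is at most $-N/2$, and *high* otherwise. By (5),

$$\frac{d_{\mu+x}}{d_\mu}=(N+c(x))\,\frac{f^{\mu+x}}{(|\mu|+1)f^\mu}.$$

The last fraction is Kerov's transition probability, under which $c(x)$ has second moment $|\mu|$ [12]. Also $\sum_xf^{\lambda-x}=f^\lambda$. Hence

$$\sum_{x\ \rm low}\frac{d_{\mu+x}}{d_\mu}\le\frac{2|\mu|}N,\qquad\sum_{x\ \rm high}\frac{d_{\lambda-x}}{d_\lambda}\le\frac{2|\lambda|}N.$$

Apply the first bound in (13) to the blocks where all added boxes are high, and the third to those where all are low. Since $d_\nu\ge N^{|\alpha|}/3$, each part has trace norm at most $C\theta^{|\alpha|}$.

It remains to treat blocks with one box of each kind. A partition of size at most $k+2$ has $O(\sqrt k)$ addable or removable boxes. Only $O(k/N)$ of them are low, since low boxes lie at the ends of columns of height at least $N/2$. Each row and column therefore contains $O(k^{3/2}/N)$ such blocks. The second bound in (13) is then $O(k^{3/2}/N^3)=O(\theta^3)$. ∎

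For the other representations we use (14) and the next lemma, which is proved in Appendix B.2.

**Lemma 6.** *Put $n=\lceil\sqrt{3k}\rceil$ and $\omega(u)=(n+u)/(N/5+u)$. Then*

$$\frac{M_\nu}{d_\nu}\le C\prod_{x\in\alpha}\omega(|c(x)|)\prod_{x\in\beta}\omega(|c(x)|).$$

We can now bound the cost of prescribing a block of eigenvalues.

**Lemma 7.** *Let $A\in U(N')$ satisfy $|{\rm Tr}A|\le10$ and $|{\rm Tr}A^2|\le\theta^{-1/2}$. Let $W\in U(N)$ be Haar random, and suppose one of the following holds.*

1. *$N'=N$, $\det A=1$, and $\eta$ is the law of $WAW^\dagger$.*
2. *$N'\le\theta^{-1/2}$, and $\eta$ is the law of $W(V\oplus A)W^\dagger$. Here $V\in U(N-N')$ is independent of $W$ and uniform subject to $\det V\det A=1$.*

*Then, in every representation of degree at most $k$, the twirls over $\eta$ and over $SU(N)$ differ by at most $C(\theta+\theta^{3/2}B(A))$ in diamond norm.*

*Proof.* Write $B=B(A)$. We may assume that $\theta^{3/2}B$ is small.

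In the first case $\hat\eta(\nu)=\chi_\nu(A)$. In the second, averaging over $V$ projects onto the $SU(N-N')$-invariant vectors. If $\det^j$ occurs in the restriction of $V_\nu$ to $U(N-N')$, interlacing gives $\nu_i\ge j\ge\nu_{i+N'}$ for all $i\le N-N'$. Our normalization then forces $j=0$. The interlacing chains from the zero weight to $\nu$ split into independent positive and negative parts, so

$$\hat\eta(\nu)=s_\alpha(A)\overline{s_\beta(A)}.$$

In both cases $|\hat\eta(\nu)|\le C$ when $|\nu|=1$ or $\nu$ is the adjoint representation. Expanding in power sums also gives $|\hat\eta(\nu)|\le C(1+B)$ for $|\nu|\le3$.

Lemma 5 handles $|\nu|\le2$, except for the adjoint. By Lemma 6, the adjoint and the weights with $|\nu|=3$ contribute at most $C(\theta^2+\theta^3B^2)$ to (14). In Appendix C we prove

$$\sum_{|\nu|\ge4}\frac{M_\nu}{d_\nu}|\hat\eta(\nu)|^2\le C(\theta^2+\theta^3B^2),\tag{15}$$

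which completes the proof. ∎

### 4.4 Orders above the dimension

We prove Theorem 3(b). By convexity it suffices to treat $U=WDW^\dagger$, with $D$ fixed and $W$ Haar random. We may assume that $\theta(1+|p_1|)+\theta^{3/2}B$ is below a small constant $c$. If $k\le L^{2/3}$, then $k^2/L^2\le\theta$ and (a) suffices. Otherwise $B\le c\theta^{-3/2}\le cL$.

**Removing eigenvalues.** Every arc of length $\pi/12$ contains at least $L/48-CB$ eigenvalues of $D$. This follows by summing a triangular bump of height one over the spectrum, since its Fourier coefficients are $O(m^{-2})$.

For any phases $u_1,u_2$, there is such an arc on which

$${\rm Re}(z\bar u_1)\ge\tfrac14\quad\text{and}\quad{\rm Re}(z^2\bar u_2)\ge\tfrac14.$$

Indeed, the second condition holds on two antipodal arcs of length $\pi/3$. The set where $|{\rm Re}(z\bar u_1)|<1/4$ consists of two antipodal arcs of length less than $\pi/6$. Removing it leaves an antipodal pair of arcs of length $\pi/12$, and one of them has the required sign.

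We now remove eigenvalues one at a time. At each step, let $u_1,u_2$ be the phases of the first two power sums of the remaining eigenvalues, and remove an eigenvalue from the corresponding arc.

If $|p|\ge4$, $|z|=1$ and ${\rm Re}(z\bar p)\ge|p|/4$, then $|p-z|\le|p|-1/8$. So each of the two power sums decreases in modulus by at least $1/8$ per step until it is at most $5$. After that it stays at most $5$.

We stop after

$$s=\lceil8\max(|p_1|,|p_2|)\rceil\le32B+1$$

steps, before any arc is exhausted. The remaining eigenvalues form a matrix $D_0$ with $|{\rm Tr}D_0|,|{\rm Tr}D_0^2|\le5$ and $B(D_0)\le B+2s$.

Make each of the first $\lceil8|p_1|\rceil$ removed eigenvalues a separate block. Divide the later ones into consecutive blocks of size $\lfloor\theta^{-1/2}\rfloor$, the last possibly smaller. Each later block has trace at most $10$ in modulus, being the difference of two traces of modulus at most $5$. We obtain blocks $A_1,\dots,A_J$ with

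$$J\le C(1+|p_1|+\theta^{1/2}B),\qquad B(A_j)\le2\theta^{-1/2}.$$

**Interpolating.** Let $\eta_j$ be the law of $W(V_j\oplus A_j\oplus\dots\oplus A_1)W^\dagger$. Here $V_j$ is uniform subject to the total determinant being $\det D$. The $k$-fold channel of $\eta_0$ is the Haar channel.

To compare $\eta_j$ with $\eta_{j-1}$, conjugate $V_j\oplus A_j$ by an independent Haar unitary of the same size $N$. This does not change $\eta_j$. Now fix $W$ and factor a fixed phase out of this block, so that it lies in $SU(N)$. The $k$-th tensor power of the whole matrix is then a fixed unitary times a representation of $SU(N)$ of degree at most $k$. By the second case of Lemma 7, the step costs at most $C\theta$.

In the same way, the first case of Lemma 7 compares $WDW^\dagger$ with $\eta_J$, at cost $C(\theta+\theta^{3/2}B(D_0))$. Adding the $J+1$ costs proves (b). ∎

## 5 The diamond norm for the GUE

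### 5.1 Below the threshold

We may assume $k\le k_\diamond$. If $k_\diamond\le2L$, Theorem 3(a) gives $\Delta_k\le Ck/k_\diamond$.

Otherwise $k_\diamond\le2L^2/\mathcal R(2t)^{2/3}$. By (4) we have $\mathbb EB\le C\sqrt{S(t)}$, so Theorem 3(b) gives

$$\Delta_k\le C\theta\sqrt{\mathcal R(t)}+C\theta^{3/2}\sqrt{\mathcal R(2t)}\le C\sqrt{k/k_\diamond}.$$

For the lower bound we give one test for each term in the definition of $k_\diamond$. Note that $\Delta_k$ is nondecreasing in $k$.

### 5.2 Detecting ${\rm Tr}\,U$

Suppose $k_\diamond=L^2/\mathcal R(t)$, and take $k=\lceil k_\diamond\rceil$. Apply $U$ to one half of each of $k$ maximally entangled pairs. Accept if at least one pair is found in its initial state.

The acceptance probability is $1-(1-|p_1|^2/L^2)^k$. By (4), its GUE average is at least $c$. Its Haar average is at most $k/L^2=O(L^{-4/9})$.

### 5.3 Detecting ${\rm Tr}\,U^2$

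Suppose $k_\diamond=L+L^2/\mathcal R(2t)^{2/3}$. We use the fact that holes in a filled band of fermions transform by $\bar U$. The same fact underlies the complex conjugation protocol of [13].

Take fermionic modes $a_x,b_x$ for $1\le x\le L$, and let $U$ act on the $a$ modes. A *flavor with filling $q$* is the Slater determinant

$$\prod_y\Big(\sqrt q\sum_xU_{xy}a_x^\dagger+\sqrt{1-q}\,b_y^\dagger\Big)|0\rangle.$$

Given $m$ such flavors, let $\hat U_{xy}$ be the average of $b_y^\dagger a_x/\sqrt{q(1-q)}$ over them. Its mean is $U_{xy}$. By Wick's theorem, the fluctuations $\xi=\hat U-U$ satisfy

$$\langle\xi_{xy}^\dagger\xi_{uv}\rangle=\frac{q\,\delta_{xu}\delta_{yv}}{m(1-q)},\qquad\langle\xi_{uv}\xi_{xy}^\dagger\rangle=\frac{(1-q)\,\delta_{xu}\delta_{yv}}{mq}.$$

Let $n=\lceil Ak_\diamond/L\rceil$, with $A$ a large constant, and put $q=\sqrt{n/L}\le1/2$. Form $\hat U$ from $\lceil n/q\rceil$ flavors with filling $q$. Form $\hat U'$ from $n$ further flavors with filling $1-q$. Let $\Omega$ be the joint state, and put

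$$O=\sum_{x,y}\hat U_{xy}\hat U'_{yx}.$$

The two groups of flavors are independent, so

$$\|(O-p_2)\Omega\|^2,\ \|(O^\dagger-\bar p_2)\Omega\|^2\ \le\ \frac{2L}{nq}+\frac{L^2q}{n^2}=3(L/n)^{3/2}=:\sigma^2.$$

Our choice of $n$ gives $\sigma^2\le3A^{-3/2}\mathcal R(2t)$.

Choose a uniform angle $\phi$ and measure $\frac12(e^{-i\phi}O+e^{i\phi}O^\dagger)$. Accept if the outcome has modulus at least $T=\sqrt{\mathcal R(2t)}/8$.

For Haar $U$ we have $\mathbb E|p_2|^2=2$, so the acceptance probability is at most $(2+\sigma^2)/T^2$. For the GUE, (4) gives $|{\rm Re}(e^{-i\phi}p_2)|\ge2T$ with probability at least an absolute constant $c_0$. The acceptance probability is then at least $c_0(1-\sigma^2/T^2)$. The bound $k_\diamond\le CL^{14/9}$ implies $\mathcal R(2t)\ge cL^{2/3}$, so for large $A$ the two probabilities differ by at least $c_0/2$.

Finally we count the uses of $U$. After averaging over $\phi$, the accepting operator commutes with the total number $j$ of $a$ particles. We may therefore measure $j$ before applying $U$. On that sector, the action of $U$ is a subrepresentation of $U^{\otimes j}\otimes I$. By Chebyshev's inequality, $j\le4nL$ except with probability at most $2/L$. Hence $\Delta_{4nL}\ge c$. Since $4nL\le Ck_\diamond$, this completes the proof of Theorem 2. ∎

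## 6 Discussion

Two numbers, $\mathcal R(t)$ and $\mathcal R(2t)$, determine both thresholds. At a zero of $J_1(2t)$ the first is at its fluctuation level, which grows with time, while the second is still decaying. Their competition selects the times $L^{2/5}$ and $L^{4/9}$.

The two measures of error can disagree strongly. On the plateau, the frame potential already deviates from its Haar value at $k=2$, as found in [1]. Yet no experiment with $o(L)$ parallel uses can detect the difference.

Our results do not cover adaptive experiments or access to $U^\dagger$. An adaptive experiment can apply $U^2$ directly, and it would be interesting to find the exact thresholds in those models. We have also left aside the circuit complexity bound proposed in [1], for which nearly maximal lower bounds are now known [14].

## A Spectral form factors

We prove Lemma 4. The GUE eigenvalues form a determinantal process. Its kernel is the projection $P$ onto the lowest $L$ states of an oscillator with position $x=(a+a^\dagger)/\sqrt L$. Put $Q=e^{itx}$. Then

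$$\mathbb EZ={\rm Tr}\,PQ,\qquad v:=\mathbb E|Z-\mathbb EZ|^2=\|P^\perp QP\|_2^2.$$

**Mean.** The exact mean is $\mathbb EZ=e^{-t^2/2L}L^{(1)}_{L-1}(t^2/L)$ [15]. By Laguerre's equation, $y=t^{3/2}\,\mathbb EZ/L$ satisfies

$$y''+\Big(4-\frac3{4t^2}\Big)y=\frac{t^2}{L^2}\,y.$$

The homogeneous solution with the same behavior at zero is $\sqrt t\,J_1(2t)$. The Green function is

$$\tfrac\pi2\sqrt{ts}\,\big(Y_1(2t)J_1(2s)-J_1(2t)Y_1(2s)\big)=O(1+s^{-1/2})\qquad(0<s\le t).$$

Gronwall's inequality gives $y=\sqrt t\,J_1(2t)+O(t^3/L^2)$ for $1\le t\le L^{2/3}$.

For larger $t$, use $itQ=[\partial_x,Q]$ and $\|[P,\partial_x]\|_1=L$ to get $|\mathbb EZ|\le L/t$. In both ranges,

$$\mathbb EZ=LJ_1(2t)/t+O\big(\sqrt{\min(t,L)}\big).\tag{16}$$

**Variance.** Let $\hat n=a^\dagger a$. Then $Q^\dagger\hat nQ=\hat n+Y$, where $Y=it(a^\dagger-a)/\sqrt L+t^2/L$. The matrix of $Q$ in the oscillator basis is symmetric, so

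$$t^2={\rm Tr}\,PY=\sum_{j<L\le i}(i-j)|Q_{ij}|^2\le\sqrt v\,\|P^\perp QYP\|_2.$$

We have $\|PYP\|\le2t+t^2/L$ and $\|P^\perp YP\|_2=t$. Thus $t^2\le(2t+t^2/L)v+t\sqrt v$, which implies

$$v\ge\min(t,L)/6.\tag{17}$$

**Tails.** We apply a commutator bound on variances, in the spirit of Breuer and Duits [16], to a tilted ensemble. Let $f$ be $\cos tx$ or $\sin tx$, and put $K(s)=\log\mathbb Ee^{s{\rm Tr}f(H)}$.

Let $\|\cdot\|_{(s)}$ be the $L^2$ norm with weight $e^{-Lx^2/2+sf}$. In that space, let $P_s$ project onto polynomials of degree less than $L$. Then

$$K''(s)=\tfrac12\|[f,P_s]\|_2^2\le L.$$

By the three-term recurrence, $\|[x,P_s]\|_1\le2\|xh\|_{(s)}$, where $h$ is the orthonormal polynomial of degree $L-1$. Duhamel's formula and $\|[f,P_s]\|\le1$ then give $K''(s)\le t\|xh\|_{(s)}$.

At $s=0$, multiplication by $x$ has norm at most $2\sqrt2$ on polynomials of degree less than $2L$. By Jensen's inequality,

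$$\|xh\|_{(s)}^L\le\|x^Lh\|_{(s)}\le e^{|s|/2}(2\sqrt2)^L\|h\|_{(0)}\le e^{|s|}(2\sqrt2)^L.$$

So $K''\le8t$ for $|s|\le L$. For $|s|>L$ we have trivially $K(s)-sK'(0)\le2L|s|\le2s^2$. Hence for all real $s$,

$$K(s)-sK'(0)\le4s^2\min(t,L).$$

The real and imaginary parts of $Z-\mathbb EZ$ are therefore sub-Gaussian on the scale $\sqrt{\min(t,L)}$. With (16) and (17), this proves (1) and (2).

**Two times.** For (3) we need $J_1(y)^2+J_1(2y)^2\asymp1/y$ for $y\ge2$. At large $y$ this follows from the Bessel asymptotics, because $\cos(y-3\pi/4)$ and $\cos(2y-3\pi/4)$ have no common zero.

For bounded $y$ it suffices that $J_1(y)$ and $J_1(2y)$ never vanish together. By Sturm comparison, the positive zeros $j_n$ of $J_1$ are more than $\pi$ apart. So $j_n-n\pi$ increases from $0.69\ldots$ to $\pi/4$. Modulo $\pi$, the number $2j_n$ lies outside this interval. ∎

## B Dimensions and multiplicities

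### B.1 Dimensions

Let $\alpha$ have $a$ rows and $\beta$ have $b$ rows, and put $r_{ij}=N+1-i-j$. Weyl's dimension formula gives

$$\frac{d_\alpha d_\beta}{d_\nu}=\prod_{i\le a,\,j\le b}\Big(1+\frac{\alpha_i\beta_j}{r_{ij}(r_{ij}+\alpha_i+\beta_j)}\Big).\tag{18}$$

The $r_{ij}$ take fewer than $a+b$ values. Since $a+b\le N$, each value $r$ occurs at most $r$ times.

By symmetry assume $a\ge b$. The sequence $\alpha_i$ decreases in $i$, while $\sum_j1/r_{ij}$ increases. By Chebyshev's sum inequality, the logarithm of (18) is at most

$$\sum_{i,j}\frac{\alpha_i}{r_{ij}}\le\frac{|\alpha|}a\sum_{i,j}\frac1{r_{ij}}\le2|\alpha|.$$

In (5), a column of height $h$ contributes at least $N!/(N-h)!\ge(N/e)^h$. These two estimates prove (6).

In the setting of Section 4.3 we need a finer estimate. Put $\langle\alpha\rangle=\sum_i\min(\alpha_i,N)$. We claim that

$$d_\alpha d_\beta/d_\nu\le e^{C\theta\langle\alpha\rangle}.\tag{19}$$

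The fractions in (18) with $r_{ij}\ge N/4$ sum to at most $16|\beta|\langle\alpha\rangle/N^2$.

If $r_{ij}<N/4$, then $i,j>N/4$, because $a,b\le N/2$. For such pairs $\alpha_i,\beta_j\le8k/N\le N$, and hence $\alpha_i\le4\langle\alpha\rangle/N$. The corresponding fraction is at most $(\alpha_i/r_{ij})\sqrt{\beta_j/r_{ij}}$. These fractions sum to at most

$$\frac{4\langle\alpha\rangle}N\sum_{r\le N}\sqrt{\frac{8k}{Nr}}\le C\theta\langle\alpha\rangle.$$

This proves (19).

### B.2 Proof of Lemma 6

Define

$$K_\alpha=\sum_{\gamma,\delta}c^\alpha_{\gamma\delta}\,d_\gamma(n)\,d_{\delta'}(n).$$

This is the hook Schur dimension of Berele and Regev [17]. We first show that, for partitions $\lambda$ of size at most $3k$,

$$\sum_\zeta c^\lambda_{\zeta\alpha}\le K_\alpha,\qquad\sum_\lambda c^\lambda_{\zeta\alpha}\le K_\alpha.\tag{20}$$

Cut $\lambda$ and $\zeta$ after row $n$, into upper parts $\lambda^1,\zeta^1$ and lower parts $\lambda^2,\zeta^2$. The lower parts have at most $n$ columns. Sliding the upper part of the skew shape far to the right takes Littlewood–Richardson tableaux to Littlewood–Richardson tableaux. Therefore

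$$c^\lambda_{\zeta\alpha}\le\sum_{\gamma,\delta}c^\alpha_{\gamma\delta}\,c^{\lambda^1}_{\zeta^1\gamma}\,c^{\lambda^2}_{\zeta^2\delta}.$$

Tensoring an irreducible representation of $U(n)$ with $V_\gamma$ or its dual produces at most $d_\gamma(n)$ constituents. Applying this to the upper parts and to the transposed lower parts proves (20).

**From $K_\alpha$ to $M_\nu$.** A nonzero $n^\nu_{\lambda\mu}$ is a $U(N)$ multiplicity once one of $\lambda,\mu$ is padded with $|j|$ full columns. The sign of $j$ records which one is padded. The padded partition has size at most $k+|\nu|\le3k$, so $|j|\le N$.

Moreover, $j$ is the last coordinate of a weight of $V_\nu$, so $-\beta_1\le j\le\alpha_1$. Thus $j$ takes at most $1+\langle\alpha\rangle+\langle\beta\rangle$ values. Bounding row and column sums by (8) and (20), we obtain

$$M_\nu\le(1+\langle\alpha\rangle+\langle\beta\rangle)\,K_\alpha K_\beta.\tag{21}$$

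**Comparing $K_\alpha$ with $d_\alpha$.** Put $N_1=\lfloor N/4\rfloor$, $N_2=N-N_1$ and $\omega_1(u)=(n+u)/(N_1+u)$. We compare $K_\alpha$ term by term with

$$d_\alpha(N)=\sum_{\gamma,\delta}c^\alpha_{\gamma\delta}\,d_\gamma(N_1)\,d_\delta(N_2).$$

Consider a nonzero term of $K_\alpha$, and write $c_\pm=\max(\pm c,0)$. By (5),

$$\frac{d_\gamma(n)}{d_\gamma(N_1)}\le\prod_{x\in\gamma}\omega_1(c_+(x)),\qquad\frac{d_{\delta'}(n)}{d_\delta(N_2)}=\prod_{(i,j)\in\delta}\frac{n+i-j}{N_2+j-i}\le\prod_{x\in\delta}\omega_1(c_-(x)).$$

For the last inequality, reverse the order of the denominators in each column. Columns have height at most $N/2$, so the denominator in row $i$ becomes at least $N_1+i$.

Now $\gamma,\delta\subset\alpha$ and $|\gamma|+|\delta|=|\alpha|$. A box lying in exactly one of them contributes at most $\omega_1(|c(x)|)$. A box lying in both contributes $\omega_1(|c(x)|)\,\omega_1(0)$. There are as many boxes in both as there are boxes of $\alpha$ in neither, and $\omega_1$ is increasing. Hence

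$$K_\alpha\le d_\alpha\prod_{x\in\alpha}\omega_1(|c(x)|).$$

Finally, $\omega_1\le\omega$ everywhere, and $\omega_1\le0.97\,\omega$ on the $\langle\alpha\rangle$ boxes in the first $N$ columns. The same holds for $\beta$. For small $\theta$, the factor $0.97^{\langle\alpha\rangle+\langle\beta\rangle}$ absorbs the losses in (19) and (21). ∎

## C Higher characters

We prove (15). In this appendix $p_m={\rm Tr}A^m$ and $h(u)=\det(1-uA)^{-1}$. Write $\alpha$ and $\beta$ in Frobenius coordinates. Together they have $r$ arms and $r$ legs, and $|\nu|=\sum(a+\frac12)$, summed over these $2r$ lengths.

### C.1 Determinants

In both cases of Lemma 7, $\hat\eta(\nu)$ is up to sign an $r\times r$ determinant. Its rows are indexed by arms $a$ and its columns by legs $b$. Each entry is bounded in modulus by the coefficient of $u^av^b$ in one of

$$\frac{h(u)/h(v)-1}{u-v},\qquad\frac{h(u)\det(1-vA^\dagger)}{1-uv}.\tag{22}$$

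In the second case this is Giambelli's formula for $s_\alpha$ and $s_\beta$, together with the generating function for hook Schur functions.

In the first case, assume by continuity that $A$ has distinct eigenvalues. On its spectrum write $z^p=\sum_{l=0}^{N-1}G_{p,l}z^l$. By Weyl's character formula, $\chi_\nu(A)$ is up to sign a minor of $G$:

- its rows are $N+a$ for the arms of $\alpha$, and $-1-a$ for the arms of $\beta$;
- its columns are $N-1-b$ for the legs of $\alpha$, and $b$ for the legs of $\beta$.

We have

$$\sum_{a\ge0}\sum_lG_{N+a,l}\,u^az^l=\frac{z^N-h(u)\det(z-A)}{1-uz},$$

because the right side is a polynomial in $z$ of degree less than $N$ with the correct values on the spectrum. Expanding at $z=\infty$ and at $z=0$ gives the two functions in (22). The other rows follow from $G_{-1-a,l}=\overline{G_{N+a,N-1-l}}$.

Define

$$\varphi(x)=\sum_m\frac{|p_m|x^m}m,\qquad\Gamma(a)=\inf_{0<x<1}\frac{(1+x\varphi'(x))\,e^{\varphi(x)}}{x^{a+1/2}(1-x)}.$$

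On $|u|=x$, $|v|=y$, the two functions in (22) are bounded by $e^{\varphi(x)+\varphi(y)}$ times $\varphi'(\max(x,y))$ and $1/(1-xy)$, respectively. By Cauchy's estimate, each entry is at most $\Gamma(a)\Gamma(b)$.

Put $w(a)=\omega(0)^{1/2}\omega(1)\cdots\omega(a)$. Hadamard's inequality and Lemma 6 give

$$\frac{M_\nu}{d_\nu}|\hat\eta(\nu)|^2\le Cr^r\prod_{\text{arms and legs}}w(a)\Gamma(a)^2.\tag{23}$$

### C.2 Summation

Put

$$\rho=\max(B,\theta^{-3/4})^{-1/3},\qquad\kappa=\theta/\rho^2=\max\{(\theta^{3/2}B)^{2/3},\ \theta^{1/2}\}.$$

Then $\kappa$ is small, $\kappa\ge L^{-1/2}$, and $\rho^{-3}\le\theta^{-3/2}\le L$. The hypotheses on $p_1$ and $p_2$ imply

$$\varphi(x)\le x\varphi'(x)\le C\big(1+(x/\rho)^3\big)\qquad(x\le1/2).$$

We claim that for $0\le a\le2k$,

$$w(a)\Gamma(a)^2\le C\kappa^{\min(a,4)+1/2}\,(2^{-a}+N^{-2}).\tag{24}$$

Let $\varepsilon$ be a small absolute constant, chosen before the upper bound on $\theta$. There are three ranges.

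*If $a\le\sqrt k$*, then $w(a)\le(C\theta)^{a+1/2}$. Taking $x=\rho$ bounds the left side of (24) by $C(C\kappa)^{a+1/2}$, which suffices.

*If $\sqrt k<a\le\varepsilon N$*, then $w(a)\le(Ca/N)^{a+1/2}$. Take $x=\min(\frac12,\rho a^{1/3})$. This gives $\Gamma(a)^2\le C^ax^{-2a-1}$, and

$$\frac a{Nx^2}\le\frac{4a+a^{1/3}\rho^{-2}}N\le C\varepsilon^{1/3}.$$

For small $\varepsilon$, the left side of (24) is therefore at most $4^{-a}$. This suffices because $a\ge L^{1/3}$.

*If $\varepsilon N<a\le2k$*, then $w(a)\le2^{-\lfloor\varepsilon N\rfloor}$. Take $x=e^{-\varepsilon N/(20k)}$. Then $x^{-2a-1}\le e^{\varepsilon N/4}$ and $1/(1-x)\le Ck/N$. Also

$$\varphi(x)\le\frac B{1-x}\le C\theta^2BN\le C\theta^{1/2}N,$$

and $x\varphi'(x)\le CB/(1-x)^2$ is polynomially bounded in $N$. For small $\theta$, the left side of (24) is at most $Ce^{-cN}$. This proves the claim.

If $|\nu|\ge4$, the exponents $\min(a,4)+\frac12$ over its arms and legs sum to at least $4$. The arms form an $r$-element subset of two copies of $\{0,\dots,2k\}$, and so do the legs. Since $\sum_{a\le2k}(2^{-a}+N^{-2})\le C$, equations (23) and (24) give

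$$\sum_{|\nu|\ge4}\frac{M_\nu}{d_\nu}|\hat\eta(\nu)|^2\le C\kappa^4\sum_{r\ge1}\frac{r^rC^{2r}}{r!^2}\le C\kappa^4\le C(\theta^2+\theta^3B^2).\qquad∎$$
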